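# Sampling Contingency Tables with Small Entries in Nearly Linear Time via Poisson Divide-and-Conquer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sample nonnegative integer tables with arbitrary margins and total $N$, within distance $\varepsilon$ of uniform, in expected time $N(\zeta\log(N/\varepsilon))^{O(1)}$, where $\zeta-1$ is the largest expected entry. This is nearly linear whenever $\zeta$ is polylogarithmic, however sparse or unbalanced the margins are. The method also samples independent entries conditioned on their margins, for a class of cell laws that need not be log-concave. For these laws the time is nearly linear if the entries are polylogarithmic with high probability and the laws are log-concave on each row or column holding more than a specified inverse-polylogarithmic share of the total. Finally, we give an exactly uniform sampler with expected time $O(N\log N)$ when the largest row sum times the largest column sum is at most $10^{-5}N$.

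## 1. Introduction

### 1.1 Background

Let $E_{r,c}$ be the set of $m\times n$ nonnegative integer matrices with row sums $r$ and column sums $c$, and let $N$ be their total. DeSalvo and Zhao [14] proposed sampling from $E_{r,c}$ by probabilistic divide-and-conquer (PDC) [3]. They view a uniform table as an array of independent geometric variables conditioned on its margins, and they split each variable into its parity bit and an independent remainder. Their algorithm makes a nearly linear number of random decisions, but each decision requires counting tables with parity restrictions. They also treat arbitrary independent cell laws, by rejection and without a polynomial time bound.

This leaves two questions. Can such a splitting make the *whole* cost nearly linear? Which cell laws can be handled efficiently?

DeSalvo [13] has since computed the parity counts, in time exponential in the dimensions. By other methods, exact uniform sampling is now possible in expected polynomial time for all margins [20]. Chen and Liu [11, Corollary C.21] give a polynomial-time approximate counting scheme for log-concave cell weights.

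The best nearly linear bound we know for a general class of margins is due to Arman, Gao and Wormald [2]. They sample exactly in expected time $O(N)$ when the largest margin $\Delta$ satisfies $5\Delta^4<N$. For square tables with equal margins this means $\Delta=O(n^{1/3})$. Matrices with general cell laws and given margins were studied structurally by Lyu and Mukherjee [19]. We know of no earlier polynomial-time sampler for the class of non-log-concave laws treated here.

We address both questions for tables whose entries are small.

- Theorem 2.4 samples almost uniformly for every pair of margins, at a cost linear in $N$ and polynomial in the largest expected entry and $\log(N/\varepsilon)$.
- Theorem 2.2 treats cell laws such as zero-inflated Poisson, negative binomial of any shape, and geometric with a penalty on odd values. The laws may vary from cell to cell. The theorem needs a bound on the entries that is at most a small power of $N$, and log-concavity on very heavy rows and columns.
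- Theorem 2.6 extends exact sampling in nearly linear time from $\Delta=O(N^{1/4})$ to $\Delta\le\sqrt{10^{-5}N}$. This range includes square tables of small constant density.

We do not obtain nearly linear time for tables with large entries.

### 1.2 Approach

We split a *Poisson* variable off each cell. If a cell has weight sequence $w$, then for small $\lambda$ the series $e^{-\lambda u}\sum_k w(k)u^k$ has positive coefficients in the relevant range. The table therefore takes the form $X=Y+P$, where $P$ has Poisson weights.

Given $Y$, the table $P$ has the Fisher–Yates law, whose normalizing constant is a ratio of factorials. So the second half of PDC is a random permutation, and the first half has an explicit density. The exact constraints on $X$ become soft constraints on $Y$.

To sample $Y$, we pad each cell with dummy particles, hide a small fraction of all particles, and resample the hidden ones. This is a form of the field dynamics of Chen, Feng, Yin and Zhang [10]. We follow the route from covariance bounds to entropy contraction developed in [1, 12].

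The covariance bound comes from the discrete Bochner identity of Boudou, Caputo, Dai Pra and Posta [4]. The interaction through the margins is positive semidefinite up to a diagonal term, as it is for matchings in [8]; see also [9]. Here the Poisson part makes that term small in *every* configuration, without any assumption of balance.

Our exact sampler uses the classical decomposition of a geometric variable into permutation cycles, which also underlies the Markov chains of [15, 16]. We combine it with dominated coupling from the past [17]. As in [2], a rarely used slow branch handles exceptional tables.

Section 2 states the algorithms and theorems. Section 3 sets up the splitting, and Section 4 proves rapid mixing. Section 5 treats uniform tables. Section 6 verifies the bound on the entries for other cell laws and gives a counting algorithm.

## 2. Main Algorithms

All margins are positive, so $m,n\le N$. After sorting and transposing, $r_1$ and $c_1$ are the largest row and column sums and $r_1\le c_1$. A table is returned as a list of its nonzero entries. Arithmetic operations, draws of uniform or exponential variables, and evaluations of a weight have unit cost. Distances between laws are in total variation. We write $e=(i,j)$ for a cell, and $y+e$ for the matrix $y$ with that entry increased by one.

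### 2.1 Tables with given cell laws

Each cell has a weight $w_e:\mathbb N_0\to(0,\infty)$ with $w_e(0)=1$. The target is
$$\pi(x)\propto W(x):=\prod_e w_e(x_e),\qquad x\in E_{r,c}.$$

**Definition 2.1.** Let $\Lambda,B$ be positive integers. A weight $w$ is *$(\Lambda,B)$-regular* if
$$\frac1{B(k+1)}\le\frac{w(k+1)}{w(k)}\le B\qquad(k\ge0),\tag{1}$$
and $w=\ell\omega$, where $\ell$ is positive and log-concave and
$$\frac1{|I|}\sum_{k\in I}\omega(k)\le\Lambda\min_I\omega\quad\text{for every finite interval } I\subset\mathbb N_0.\tag{2}$$

Condition (2) is Muckenhoupt's $A_1$ condition. The uniform weight is $(1,1)$-regular. Geometric and Poisson weights have $\Lambda=1$. Negative binomial weights of shape $u>0$ have $\Lambda=\lceil1/u\rceil$.

Multiplying a weight by any function with values in $[1/L,1]$ multiplies $\Lambda$ and $B$ by at most $\lceil L\rceil$. This covers zero inflation. It also covers a constant penalty for odd values on any set of cells, a soft form of the parity restrictions in [14].

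Fix an integer $R\ge1$, intended as a bound on the entries, and put $Q=10^4\Lambda BR$. Let $\mathcal J=\emptyset$ if $c_1\le N/Q^7$, and otherwise let $\mathcal J=\{j:c_j>N/Q^{14}\}$. Put $k_j=Q^{14}$ for $j\in\mathcal J\setminus\{1\}$, and $k_j=1$ for all other $j$. Define
$$\lambda_j=\frac1{Qk_j},\qquad H_j=Q^2k_j,\qquad M_0=\frac1Q\sum_j\lambda_jc_j,\qquad\theta=Q^{-46}.$$
For $0\le k\le R$, let
$$d_e(k)=\sum_{l=0}^k\frac{(-\lambda_j)^l}{l!}\,w_e(k-l),\qquad v_e(k)=d_e(k)\prod_{l=1}^k\Big(1+\frac l{H_j}\Big).$$

For $y\in\{0,\dots,R\}^{m\times n}$, write
$$s_i=r_i-\sum_jy_{ij},\qquad t_j=c_j-\sum_iy_{ij},\qquad M=N-\sum_ey_e.$$
Let $\Omega$ be the set of such $y$ with $s,t\ge0$. Given an integer matrix $z$ and positive numbers $\tau_e$, the *$(z,\tau)$-chain* on $\Omega^z=\{y\in\Omega:y\ge z\}$ moves in continuous time to $y+e$ at rate $\beta_e$ and to $y-e$ at rate $D_e$, where
$$\beta_e(y)=\tau_e\,\frac{v_e(y_e+1)}{v_e(y_e)}\,\frac{s_it_j}{\lambda_j\max(M,M_0)}\,\mathbf 1\{y_e<R\},\qquad D_e(y)=(y_e-z_e)\,\mathbf 1\{y_e\ge1\}.\tag{3}$$

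> **Algorithm 1.** Generation of a weighted table with accuracy $\varepsilon$.
>
> 1. Set $y\leftarrow0$ and $T\leftarrow\lceil\theta^{-121\Lambda}\log(8N^2/\varepsilon^2)\rceil$.
> 2. Repeat $T$ times:
>    - Set $z_e\leftarrow y_e-\mathrm{Bin}(y_e+H_j,\theta)$, independently for all cells.
>    - Update $y$ by running the $(z,\tau)$-chain with $\tau_e=\theta H_j$ for time $2\log(4NT/\varepsilon)$.
> 3. Take $s_i$ labels for each row $i$ and $t_j$ labels for each column $j$. Match row labels to column labels uniformly at random, and let $P_{ij}$ count the pairs of type $(i,j)$.
> 4. Return $y+P$.

The numbers $z_e$ are drawn only when needed, so a sparse table is never scanned in full.

**Theorem 2.2.** *Suppose the weights are $(\Lambda,B)$-regular and $\delta:=\pi(\max_ex_e>R)\le1/2$. Suppose also that $N\ge Q^{88}$, and that the weights are log-concave in every row or column whose sum exceeds $N/Q^{14}$. For $0<\varepsilon<1$, the output of Algorithm 1 is within $\delta+\varepsilon+\exp(-\sqrt N)$ of $\pi$. The expected cost is*
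$$N\,Q^{O(\Lambda)}\log^3(N/\varepsilon).$$

**Remark 2.3.** For fixed $\Lambda$ and polylogarithmic $B$ and $R$, the condition on $N$ holds for all large $N$ and the cost is nearly linear. The log-concavity requirement is then empty for large $N$ if all margins are at most $N^{1-\eta}$, with $\eta>0$ fixed. Proposition 6.1 gives explicit choices of $R$. Our exponents are very large and have not been optimized; we make no claim of practical speed.

### 2.2 Uniform tables with arbitrary margins

For $w_e\equiv1$ the bound $R$ can be found by trial, and all hypotheses can be dropped. When $N$ is small compared with $R$, we call the sampler of [20]. It is exactly uniform, with expected time polynomial in $m$, $n$ and $\log N$. This is our only use of that result.

> **Algorithm 2.** Generation of an almost uniform table.
>
> Put $\Lambda=B=1$ and $k=\lceil\log_2(100N^2/\varepsilon)\rceil$. For $L=1,2,4,\dots$, set $R=kL$ and $Q=10^4R$, and do the following.
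>
> 1. If $N<Q^{88}$, return a sample from [20].
> 2. If $r_1c_1>Q^4N$, go to the next $L$.
> 3. Run Algorithm 1 with accuracy $2^{-k}$ independently $Ck$ times, where $C$ is a large absolute constant.
> 4. If at least $80\%$ of these tables have all entries less than $L$, return the output of one further run.

**Theorem 2.4.** *For all margins $(r,c)$ and all $0<\varepsilon<1/4$, the output of Algorithm 2 is within $\varepsilon$ of the uniform law $\pi$ on $E_{r,c}$. The expected cost is*
$$N\big(\zeta\log(N/\varepsilon)\big)^{O(1)},\qquad\zeta=1+\max_e\mathbb E_\pi x_e.$$

**Remark 2.5.** The algorithm is not given $\zeta$. As an example, suppose each value among the row sums is shared by at least $\alpha m$ rows. Symmetry then gives $\zeta\le1+c_1/(\alpha m)$, whatever the column sums are.

### 2.3 Exact sampling

A *block* $(e,k)$, with $k\ge2$, contributes $k$ to cell $e$. For a multiset of blocks, define $s,t,M$ as above from the matrix of their contributions.

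In the *free process*, blocks of type $(e,k)$ arrive at rate $q_e^k/k$, where $q_e=2r_ic_j/N$, and each leaves at rate $1$. Every block carries an independent uniform mark in $[0,1]$. The *target process* admits an arriving block if its mark is at most
$$\prod_{l=0}^{k-1}\frac{(s_i-l)_+}{r_i}\cdot\frac{(t_j-l)_+}{c_j}\cdot\frac{N/2}{\max(M-l,N/2)},\tag{4}$$
computed from the admitted blocks currently present.

> **Algorithm 3.** Generation of an exactly uniform table.
>
> 1. With probability $4^{-N}$, run the correction in Section 5.2. It either returns a table or continues to Step 2.
> 2. Set $T\leftarrow\lceil4\log N\rceil$ and generate the stationary free process on $[-T,0]$.
> 3. Label all blocks present at time $-T$ *uncertain*. At each later arrival, bound each factor of (4) above and below by including all or none of the uncertain blocks. Label the arrival *admitted* or *refused* if these bounds decide its test, and *uncertain* otherwise.
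> 4. If an uncertain block is present at time $0$, double $T$, extend the same free process into the past, and go to Step 3.
> 5. Complete the admitted blocks present at time $0$ to a table, as in Steps 3–4 of Algorithm 1.

**Theorem 2.6.** *If $r_1c_1\le10^{-5}N$, then Algorithm 3 returns an exactly uniform element of $E_{r,c}$ in expected time $O(N\log N)$.*

## 3. Background

### 3.1 Contingency tables

Small entries force the margins on at least one side to be well spread.

**Lemma 3.1.** *If (1) holds and $\pi(\max_ex_e\le R)\ge1/2$, then $r_1c_1\le Q^4N$.*

*Proof.* The claim is immediate if $r_1<2R$, so assume $r_1\ge2R$. Let $x$ have entries at most $R$. There are at least $(r_1/R-1)(c_1/R-1)\ge r_1c_1/(4R^2)$ pairs $(i,j)$ with $i,j\ne1$ and $x_{1j},x_{i1}\ge1$.

For each pair, subtract one from these two entries and add one to $x_{11}$ and $x_{ij}$. By (1), the new table $x'$ satisfies $W(x)\le4B^4R^2W(x')$. Each $x'$ arises at most $N$ times, since $(i,j)$ must be one of its nonzero cells. Summing gives $r_1c_1\le32B^4R^4N$. ∎

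Until the end of Section 4 we assume regularity and
$$N\ge Q^{88},\qquad r_1c_1\le Q^4N,\qquad w_{ij}\text{ is log-concave for }j\in\mathcal J.\tag{A}$$
By Lemma 3.1, the hypotheses of Theorem 2.2 imply (A).

Since $r_1\le c_1$, we have $r_1\le Q^2\sqrt N$. If $\mathcal J$ is empty then $M_0=N/Q^2$, and otherwise $M_0\ge c_1/Q^2$. In both cases,
$$r_1\le\frac N{Q^{42}},\qquad \sqrt N\le\frac N{Q^9}\le M_0\le N,\qquad c_j\le\frac{M_0}{Q^5}\ \ (j\notin\mathcal J),\qquad\sum_{j\in\mathcal J}\frac1{k_j}\le2.\tag{5}$$

### 3.2 Probabilistic divide-and-conquer

Counting matchings shows that Step 3 of Algorithm 1 produces $p\in E_{s,t}$ with the Fisher–Yates probability
$$\frac{\prod_is_i!\prod_jt_j!}{M!\prod_ep_e!}.\tag{6}$$

Define $\varphi(N)=N!$ and $\varphi(M-1)=\varphi(M)/\max(M,M_0)$. Then $\varphi(M)\le M!$, with equality for $M\ge M_0$. The first half of our division has the law
$$\mu(y)\propto F(y)\prod_ed_e(y_e),\qquad F(y)=\frac{\varphi(M)\prod_j\lambda_j^{t_j}}{\prod_is_i!\prod_jt_j!},\qquad y\in\Omega.$$

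**Lemma 3.2.**

1. *On $\{0,\dots,R\}$ the functions $d_e$ and $v_e$ are positive, and both $|\log(d_e/w_e)|$ and $|\log(v_e/w_e)|$ are at most $1/(100k_j)$.*
2. *Let $Y\sim\mu$, and draw $P$ from (6). Then $Y+P$ has law proportional to a function $W'\le W$ with $\sum_xW'(x)=\sum_yF(y)\prod_ed_e(y_e)$. Moreover, $W'(x)\ge(1-\exp(-\sqrt N))W(x)$ whenever $\max_ex_e\le R$.*

*Proof.* By (1),
$$w_e(k-l)\frac{\lambda_j^l}{l!}\le w_e(k)\binom kl(\lambda_jB)^l.\tag{7}$$
Hence $|d_e/w_e-1|\le\exp(\lambda_jBR)-1$. Also $1\le v_e/d_e\le\exp(R^2/H_j)$. This proves part 1.

By (6), the law of $Y+P$ is proportional to
$$W'(x)=\sum_{\substack{y+p=x\\ y\in\Omega,\ p\ge0}}\frac{\varphi(M)}{M!}\prod_ed_e(y_e)\frac{\lambda_j^{p_e}}{p_e!},$$
and this function has the stated sum.

Put $\tilde w_e(k)=\sum_ld_e(k-l)\lambda_j^l/l!$, summed over $l\ge0$ with $0\le k-l\le R$. For $k\le R$ we have $\tilde w_e(k)=w_e(k)$, because $\exp(-\lambda_ju)\exp(\lambda_ju)=1$. For $k>R$, every term has $l\ge1$ and $\binom kl\le(R+1)^l$. Then (7) gives
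$$\tilde w_e(k)\le2w_e(k)\sum_{l\ge1}\big((R+1)\lambda_jB\big)^l\le w_e(k).$$
Thus $W'\le W$.

Now let $\max_ex_e\le R$. Choose the $p_e$ independently, with probabilities $d_e(x_e-p)\lambda_j^p/(p!\,w_e(x_e))$. Then $W'(x)/W(x)\ge\mathbb P(\sum_ep_e\ge M_0)$.

Each nonzero cell has $p_e=1$ with probability at least $\lambda_j/(2B)$, and column $j$ has at least $c_j/R$ nonzero cells. So the expected number of cells with $p_e=1$ is at least $QM_0/(2BR)\ge8M_0$. Chernoff's bound gives $\mathbb P(\sum_ep_e<M_0)\le\exp(-M_0)$, and (5) finishes the proof. ∎

We will need the ratios of $F$. For $y\in\Omega$, put
$$b_e(y)=\frac{s_it_j}{\lambda_j\max(M,M_0)},\qquad\gamma=\frac{\max(M,M_0)}{\max(M-1,M_0)}.$$
Suppose $y+e\in\Omega$. Then $b_e(y)=F(y+e)/F(y)$, and for every cell $e'=(k,l)$, including $e'=e$,
$$b_{e'}(y+e)=b_{e'}(y)\,\gamma\Big(1-\frac{\mathbf 1\{i=k\}}{s_i}\Big)\Big(1-\frac{\mathbf 1\{j=l\}}{t_j}\Big).\tag{8}$$
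Furthermore,
$$1\le\gamma\le2,\qquad\gamma(1-1/M)\le1.\tag{9}$$
Since $s_i\le M$, it follows that $F$ is log-concave in each single coordinate.

### 3.3 Uniform sampling

The following consequence of the theory of Lorentzian polynomials is used only for Theorem 2.4.

**Lemma 3.3** ([5, 6]). *Let $x$ be uniform among the tables in $E_{r,c}$ that obey given upper bounds on the cells. Then $\mathbb P(x_e\ge kL)\le\mathbb P(x_e\ge L)^k$ for all positive integers $k,L$.*

*Proof.* Let the bounds be $K_{ab}\le N$. Up to a constant factor, the probabilities of the values $0,\dots,K_e$ of $x_e$ are consecutive coefficients of
$$\prod_{(a,b)\ne e}\ \sum_{l=0}^{K_{ab}}u_a^l\,v_b^{K_{ab}-l}$$
along a line that trades a power of $u_i$ for a power of $v_j$. This product is denormalized Lorentzian, by [5, Corollary 3.8] as applied in [6]. Its coefficients along such a line are log-concave [5, Proposition 4.4], and they have no internal zeros because the support is M-convex. Hence $l\mapsto\mathbb P(x_e\ge l)$ is log-concave. It equals $1$ at $l=0$, which gives the claim. ∎

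## 4. Proof of rapid mixing

Fix $z$ with $\Omega^z$ nonempty, and write $\xi=y-z$. The $(z,\tau)$-chain is reversible for
$$\mu^{z,\tau}(y)\propto F(y)\prod_ev_e(y_e)\frac{\tau_e^{\xi_e}}{\xi_e!}.$$
It is irreducible, since every state can descend to $z^+=\max(z,0)$.

Write $\mathbb E$ for expectation under this law, and put $\nabla_ef(y)=f(y+e)-f(y)$. Let $L_e$ be the part of the generator that changes cell $e$, and let
$$\mathcal E_e(f)=\mathbb E\big[\beta_e(\nabla_ef)^2\big]=\mathbb E\big[D_e\,(f(y)-f(y-e))^2\big].$$
A term containing a zero rate is read as zero.

A finite irreducible reversible chain with generator $L$ and Dirichlet form $\mathcal E$ has spectral gap at least $a$ if and only if $\mathbb E(Lf)^2\ge a\,\mathcal E(f)$ for all $f$. This follows by diagonalizing $L$. We apply it to one cell, then to one row, and then to the table.

### 4.1 The spectral gap

**Lemma 4.1.** *Let $I=[y_0,y_1]$ be an integer interval and let $z\le y_0$ be an integer. Let $p\propto q\omega$ be a positive law on $I$. Suppose $q(y)(y-z)!$ is log-concave, and $\omega$ satisfies (2) on $I$ with constant $\Lambda'$. Then*
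$$\operatorname{Var}_pf\le6\Lambda'\sum_{x>y_0}p(x)(x-z)\big(f(x)-f(x-1)\big)^2.$$

*Proof.* Let $y_*$ be a mode of $q$. Put $G(y)=(y-z)q(y)$, with $G(y_1+1)=0$. The ratio $G(y+1)/q(y)$ is nonincreasing. It is therefore at most $y_*+1-z$ for $y\ge y_*$, and at least $y_*-z$ for $y<y_*$. Hence
$$G(y)-G(y+1)\ge(y-y_*-1)q(y)\quad(y\ge y_*),$$
$$G(y+1)-G(y)\ge(y_*-y)q(y)\quad(y<y_*).$$
Summing these inequalities gives
$$\sum_{y\ge x}(y-y_*)q(y)\le3G(x)\quad(x>y_*),\qquad\sum_{y<x}(y_*-y)q(y)\le G(x)\quad(x\le y_*).$$
In the first sum we bounded the term $y=x$ by $G(x)$, and used $y-y_*\le2(y-y_*-1)$ for the other terms.

We now insert $\omega$. For $x>y_*$, the restriction of $q$ to $[x,y_1]$ is a nonnegative combination of indicators of intervals $A=[x,x']$. For each of them, (2) gives
$$\sum_{y\in A}(y-y_*)\omega(y)\le(x'-y_*)|A|\Lambda'\omega(x)\le2\Lambda'\omega(x)\sum_{y\in A}(y-y_*).$$
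For $x\le y_*$, use intervals $A=[x',x-1]$ and apply (2) to $A\cup\{x\}$. The same argument gives the factor $4\Lambda'\omega(x)$.

In either case, the sum of $|y-y_*|p(y)$ over the points separated from $y_*$ by the edge $\{x-1,x\}$ is at most $6\Lambda'(x-z)p(x)$. Bound the variance by $\sum_yp(y)(f(y)-f(y_*))^2$ and apply Cauchy–Schwarz along the path from $y_*$ to $y$. ∎

The next identities are instances of those in [4]. We include the calculation.

**Lemma 4.2.** *Put $\rho_{ee'}(y)=\beta_e(y)\beta_{e'}(y+e)$. For all cells $e,e'$,*
$$\begin{aligned}\mathbb E[L_ef\,L_{e'}f]={}&\mathbb E\big[(\beta_e\beta_{e'}-\rho_{ee'})\nabla_ef\,\nabla_{e'}f\big]+\mathbb E\big[\rho_{ee'}(\nabla_e\nabla_{e'}f)^2\big]\\&+\mathbf 1\{e=e'\}\,\mathbb E\big[\beta_e(\nabla_eD_e)(\nabla_ef)^2\big].\end{aligned}$$

*Proof.* By reversibility, the left side is $-\mathbb E[\beta_e\nabla_ef\,\nabla_eL_{e'}f]$. Expanding,
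$$\begin{aligned}\nabla_eL_{e'}f(y)={}&\beta_{e'}(y+e)\nabla_{e'}f(y+e)-\beta_{e'}(y)\nabla_{e'}f(y)\\&-D_{e'}(y)\nabla_e\nabla_{e'}f(y-e')-\mathbf 1\{e=e'\}(\nabla_eD_e)\nabla_ef(y).\end{aligned}$$
In the contribution of the third term, replace $y$ by $y+e'$ and use detailed balance. Since $\rho_{ee'}=\rho_{e'e}$, that contribution becomes $\mathbb E[\rho_{ee'}(\nabla_ef+\nabla_e\nabla_{e'}f)\nabla_e\nabla_{e'}f]$. Collecting terms proves the identity. ∎

**Proposition 4.3.** *Let $C_0=120\Lambda$. If $\tau_e\le QH_j$ for all cells, then the $(z,\tau)$-chain has gap at least $1/C_0$. In particular,*
$$\operatorname{Cov}(\xi)\preceq C_0\operatorname{diag}(\mathbb E\xi).\tag{10}$$

*Proof.* By Lemma 3.2, $\beta_e\le2B\tau_eb_e$. We have $H_j/\lambda_j\le Q^{31}$, and $H_j/\lambda_j=Q^3$ for $j\notin\mathcal J$. So (5) gives, in every state,
$$\beta_e\le\frac{2B}Q\,t_j\quad\text{for all }e,\qquad\beta_e\le\frac{2B}Q\,s_i\quad\text{for }j\notin\mathcal J.\tag{11}$$
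Write $g_e=\beta_e\nabla_ef$.

*One row.* Fix all entries outside row $i$. For the moment, replace $v_e$ by $w_e$ in the cells of this row that lie in columns of $\mathcal J$. Make the replacement in both the law and the birth rates. Lemma 4.2 remains valid.

Put $\kappa=1-\gamma(1-1/s_i)$. By (9), $0\le\kappa\le1/s_i$. By (8), distinct cells of the row satisfy $\beta_e\beta_{e'}-\rho_{ee'}=\kappa\beta_e\beta_{e'}$. With sums running over the row, Lemma 4.2 gives
$$\mathbb E\Big(\sum_eL_ef\Big)^2\ge\sum_e\mathbb E(L_ef)^2+\mathbb E\Big[\kappa\sum_{e\ne e'}g_eg_{e'}\Big]\ge\sum_e\Big(\mathbb E(L_ef)^2-\mathbb E[\kappa g_e^2]\Big).\tag{12}$$

If $j\in\mathcal J$, then log-concavity of $w_e$ and (8) give $\rho_{ee}\le(1-\kappa)\beta_e^2$. Also $\nabla_eD_e\ge1$. By Lemma 4.2, the summand in (12) is at least $\mathcal E_e(f)$.

If $j\notin\mathcal J$, condition on all other cells. Apply Lemma 4.1 with
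$$q=\ell_e\,F\,\tau_e^{\xi_e}/\xi_e!,\qquad\omega=\omega_ev_e/w_e,\qquad\Lambda'=2\Lambda.$$
This gives $\mathbb E(L_ef)^2\ge\mathcal E_e(f)/(12\Lambda)$. By (11), $\mathbb E[\kappa g_e^2]\le(2B/Q)\mathcal E_e(f)$. So the summand is at least $\mathcal E_e(f)/(24\Lambda)$.

The modified row therefore has gap at least $1/(24\Lambda)$. By Lemma 3.2 and (5), the density of the original row law with respect to the modified one varies by a factor less than $2$. The death rates are the same. Comparing variances and Dirichlet forms shows that the original row has gap at least $1/(48\Lambda)$.

*All rows.* For vectors $a$ supported on $\{j:t_j>0\}$, define
$$\mathcal Q(a)=\gamma\sum_j\frac{a_j^2}{t_j}-(\gamma-1)\Big(\sum_ja_j\Big)^2.$$
Cauchy–Schwarz, the identity $\sum_jt_j=M$, and (9) give
$$0\le\mathcal Q(a)\le2\sum_j\frac{a_j^2}{t_j}.$$

Let $g_i=(g_{ij})_j$. By (8), the sum of $(\beta_e\beta_{e'}-\rho_{ee'})\nabla_ef\,\nabla_{e'}f$ over pairs of cells in different rows equals
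$$\mathcal Q\Big(\sum_ig_i\Big)-\sum_i\mathcal Q(g_i)\ge-2\sum_e\frac{g_e^2}{t_j}.$$
Combining Lemma 4.2, the bound for one row, and (11),
$$\mathbb E\Big(\sum_eL_ef\Big)^2\ge\Big(\frac1{48\Lambda}-\frac{4B}Q\Big)\sum_e\mathcal E_e(f)\ge\frac1{C_0}\sum_e\mathcal E_e(f).$$
This proves the gap. For (10), apply the Poincaré inequality to linear functions and use $D_e\le\xi_e$. ∎

### 4.2 From variance to entropy

Let $s^0,t^0$ be the values of $s,t$ at the lowest state $z^+$, and put
$$\bar\beta_e=\frac{2B\tau_es_i^0t_j^0}{\lambda_jM_0}.$$
If $\tau_e\le\vartheta H_j$ for all cells, then (A) and (5) give
$$\beta_e\le\bar\beta_e\le\vartheta Q^{45},\qquad\sum_l\beta_{il}\le\tfrac12\vartheta Q^{32}s_i,\qquad\sum_k\beta_{kj}\le\tfrac12\vartheta Q^{32}t_j.\tag{13}$$

Proposition 4.3 controls exponential tilts of moderate size. The next lemma controls large ones. Write $m_e=\mathbb E\xi_e$.

**Lemma 4.4.** *Suppose $\tau_e\le H_j$ for all cells. For any numbers $u_e\ge1$,*
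$$\log\mathbb E\prod_eu_e^{\xi_e}\le Q^{120}\sum_em_e(u_e-1).$$

*Proof.* Cells with $z_e=R$ have $\xi_e=0$ and can be omitted from the product. Write $\xi_e=z_e^-+\eta_e$, where $\eta=y-z^+$ and $z^-=\max(-z,0)$.

Given all other cells, the ratio of the probabilities of $\eta_e=k+1$ and $\eta_e=k$ is at most $\bar\beta_e/(k+1)$. Revealing the cells one at a time shows that $\eta$ is stochastically dominated by independent Poisson variables with means $\bar\beta_e$. Hence the left side is at most $\sum_e(z_e^-+\bar\beta_e)(u_e-1)$. As $z_e^-\le m_e$, it suffices to prove $\bar\beta_e\le Q^{119}m_e$.

For a nonnegative nonincreasing function $h$, detailed balance gives $\mathbb E[D_eh]\le\mathbb E[\beta_eh]$. We also have $s_i^0-s_i\le\sum_lD_{il}$. Taking $h=t_j$ and using (13),
$$s_i^0\,\mathbb Et_j\le Q^{32}\,\mathbb E[s_it_j].$$
The same argument in column $j$, with $h=1$, gives $t_j^0\le Q^{32}\mathbb Et_j$. Since $\max(M,M_0)\le N\le Q^9M_0$, we obtain
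$$\bar\beta_e\le2BQ^{73}\,\mathbb E[\tau_eb_e].$$

If $y_e<R$, then $\tau_eb_e\le2BR\beta_e$ by (1) and Lemma 3.2. If $y_e=R$, then $\xi_e\ge1$, so $\tau_eb_e\le Q^{45}\xi_e$. Finally, $\mathbb E\beta_e=\mathbb ED_e\le m_e$. Thus $\mathbb E[\tau_eb_e]\le2Q^{45}m_e$, which completes the proof. ∎

Let $\mathrm{KL}$ denote relative entropy, and put
$$\Phi(a,m)=a\log\frac am-a+m=\sup_{u>0}\{a\log u-m(u-1)\}.$$

**Proposition 4.5.** *Suppose $\tau_e\le H_j$ for all cells. For every law $\nu$ on $\Omega^z$, with $a_e=\mathbb E_\nu\xi_e$,*
$$\sum_e\Phi(a_e,m_e)\le121\Lambda\,\mathrm{KL}(\nu\,\|\,\mu^{z,\tau}).$$

*Proof.* Let $\psi(\alpha)=\log\mathbb E\exp(\alpha\cdot\xi)$ and $K=\mathrm{KL}(\nu\|\mu^{z,\tau})$. The variational formula for entropy gives $K\ge\alpha\cdot a-\psi(\alpha)$.

Tilting by $\alpha$ multiplies $\tau_e$ by $\exp(\alpha_e)$. So (10) gives $\nabla^2\psi\preceq C_0\operatorname{diag}(\nabla\psi)$ whenever all $\alpha_e\le\log Q$. By the chain rule, $u\mapsto\psi(C_0^{-1}\log u)$ is concave on $(0,A]^{m\times n}$, where $A=Q^{120}$. Its tangent plane at $u=\mathbf 1$ yields
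$$\sum_e\{a_e\log u_e-m_e(u_e-1)\}\le C_0K\qquad(0<u_e\le A).$$
Lemma 4.4 yields
$$\sum_e\{a_e\log u'_e-Am_e(u'_e-1)\}\le K\qquad(u'_e\ge1).$$

Given arbitrary $U_e>0$, take $u_e=\min(U_e,A)$ and $u'_e=U_e/u_e$. The two left sides add to $\sum_e\{a_e\log U_e-m_e(U_e-1)\}$. Now take the supremum over $U$. ∎

### 4.3 Analysis of Algorithm 1

For use in Section 6, we treat every law $\mu_\sigma(y)\propto\sigma^{|y|}\mu(y)$ with $0<\sigma\le1$, where $|y|=\sum_ey_e$.

Let $Y\sim\mu_\sigma$ and $Z_e=Y_e-\mathrm{Bin}(Y_e+H_j,\vartheta)$. As a function of $y_e$, the likelihood of $Z_e=z_e$ is proportional to
$$\frac{(y_e+H_j)!\,\vartheta^{\xi_e}}{\xi_e!}\ \propto\ \frac{(\vartheta H_j)^{\xi_e}}{\xi_e!}\prod_{l=1}^{y_e}\Big(1+\frac l{H_j}\Big).$$
So the law of $Y$ given $Z=z$ is $\mu^{z,\tau}$, with $\tau_e=\sigma\vartheta H_j$. An *ideal round* draws $Z$ with $\vartheta=\theta$ and then resamples exactly from this conditional law.

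**Lemma 4.6.** *An ideal round multiplies the relative entropy with respect to $\mu_\sigma$ by at most $1-\theta^{121\Lambda}$.*

*Proof.* By continuity, we may assume the initial law $\nu$ has full support. Put $\vartheta=\exp(-t)$, so that hidden particles are revealed at rate one. Let $\nu_t$ and $\mu_t$ be the laws of $Z$ when $Y$ has law $\nu$ and $\mu_\sigma$, respectively. Let $a_e(z)$ and $m_e(z)$ be the corresponding conditional means of $\xi_e$. Then
$$\partial_t\nu_t(z)=\sum_e\{\nu_t(z-e)a_e(z-e)-\nu_t(z)a_e(z)\},$$
and the same equation holds for $\mu_t$ and $m_e$. The binomial likelihood also gives
$$\nu_t(z)a_e(z)=\nu_t(z+e)\,(z_e+H_j+1)\frac\vartheta{1-\vartheta},$$
and likewise for $\mu_t$. Thus $f=\nu_t/\mu_t$ satisfies $f(z+e)/f(z)=a_e(z)/m_e(z)$ whenever $m_e(z)>0$.

Put $I(t)=\mathrm{KL}(\nu_t\|\mu_t)$ and $K=\mathrm{KL}(\nu\|\mu_\sigma)$. Differentiating,
$$I'(t)=\sum_z\big(\log f\;\partial_t\nu_t-f\,\partial_t\mu_t\big)=\sum_z\nu_t(z)\sum_e\Phi\big(a_e(z),m_e(z)\big).$$
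By the chain rule for entropy, the average relative entropy between the two conditional laws of $Y$ is $K-I(t)$. Proposition 4.5 therefore gives $I'\le121\Lambda(K-I)$.

Since $I(0)=0$, we get $I(\log(1/\theta))\le(1-\theta^{121\Lambda})K$. Resampling maps $\mu_t$ back to $\mu_\sigma$ and cannot increase relative entropy. ∎

**Lemma 4.7.** *If $\tau_e\le\theta H_j$ for all cells, then after time $t$ the $(z,\tau)$-chain is within $2N\exp(-t/2)$ of $\mu^{z,\tau}$, from any starting state.*

*Proof.* Couple copies at $y$ and $y+e$, making each move in both copies at the smaller of its two rates. They merge at rate at least $\nabla_eD_e\ge1$. Their distance increases by one at rate at most $\sum_{e'}|\nabla_e\beta_{e'}|$.

The term $e'=e$ is at most $\theta Q^{45}$. For $e'=(k,l)\ne e$, (8) gives
$$|\nabla_e\beta_{e'}|\le\beta_{e'}\Big(\gamma-1+\frac{\mathbf 1\{i=k\}}{s_i}+\frac{\mathbf 1\{j=l\}}{t_j}\Big).$$
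By (9), $M(\gamma-1)\le2$. So (13) bounds the whole sum by $\theta(Q^{45}+2Q^{32})\le1/2$. The state space has diameter at most $2N$, and path coupling [7] gives the result. ∎

**Proposition 4.8.** *Assume (A). Steps 1–2 of Algorithm 1, run with $\tau_e=\sigma\theta H_j$, produce a matrix whose law is within $\varepsilon$ of $\mu_\sigma$. Their expected cost is $NQ^{O(\Lambda)}\log^3(N/\varepsilon)$.*

*Proof.* By (A) and (5), $\mu(y+e)/\mu(y)\le2Bb_e\le Q^{29}\le N$. Also $|\Omega|\le(N^2+1)^N$. Hence
$$\log\big(1/\mu_\sigma(0)\big)\le4N\log N.\tag{14}$$
By Lemma 4.6 and Pinsker's inequality, $T$ ideal rounds give error at most $\varepsilon/2$. By Lemma 4.7, each actual round adds error at most $\varepsilon/(2T)$.

To simulate births, propose cell $e$ at rate $2B\tau_er_ic_j/(\lambda_jM_0)$ and thin the proposals to the rates (3). The proposal rate is a row factor times a column factor, so a cell can be drawn in time $O(\log N)$. The total proposal rate is at most $\theta Q^{41}N\le N$. The number of deaths in a round is at most $N$ plus the number of births.

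Birth rates do not involve $z$, and $D_e=0$ while $y_e=0$. So for a cell that is empty at the start of a round, we draw $z_e$ only when it first becomes nonempty. We store the visited cells and their death rates in a balanced tree.

Each event then costs $Q^{O(1)}\log N$. A round has $O(N\log(NT/\varepsilon))$ events in expectation. Multiplying by $T$ gives the bound. ∎

*Proof of Theorem 2.2.* Lemma 3.1 gives (A). By Proposition 4.8 with $\sigma=1$, the output is within $\varepsilon$ of the law proportional to $W'$. By Lemma 3.2, $W'\le W$ and
$$\sum_xW'(x)\ge\big(1-\delta-\exp(-\sqrt N)\big)\sum_xW(x).$$
So this law is within $\delta+\exp(-\sqrt N)$ of $\pi$. Steps 3–4 cost $O(N\log N)$. ∎

## 5. Uniform tables

In this section $\pi$ is uniform on $E_{r,c}$.

### 5.1 Arbitrary margins

We first show that a truncation which looks harmless from within is in fact harmless.

**Lemma 5.1.** *Let $R=kL$, with $k\ge3$ and $N^22^{-k}\le1/10$. Let $A_0$ be the set of tables with entries at most $R$. Suppose $A_0$ is nonempty and at least two thirds of its members have all entries less than $L$. Then $\pi(A_0)\ge1-N^22^{-k}$.*

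*Proof.* Order the cells, and let $A_t$ be the set of tables obtained by dropping the bound $R$ on the first $t$ cells. We show by induction that $|A_0|\ge(1-t2^{-k})|A_t|$.

Let $e$ be cell number $t+1$. Let $q<1$ be the fraction of $A_{t+1}$ with $x_e\ge L$. Lemma 3.3 gives $|A_t|\ge(1-q^k)|A_{t+1}|$. With the induction hypothesis, this implies
$$1-q\ge\frac23\cdot\frac{|A_0|}{|A_{t+1}|}\ge\frac35(1-q^k).$$
Hence $1+q+q^2\le5/3$, so $q\le1/2$ and $|A_t|\ge(1-2^{-k})|A_{t+1}|$. This completes the induction. Take $t=mn\le N^2$. ∎

*Proof of Theorem 2.4.* Whenever Step 3 is reached, (A) holds and $\exp(-\sqrt N)\le2^{-k}$. Each run of Algorithm 1 is then within $2^{-k}$ of the law proportional to $W'$. Call $L$ *sound* if the hypothesis of Lemma 5.1 on $A_0$ holds.

If $L$ is sound, Lemmas 3.2 and 5.1 show that the table returned in Step 4 is within $(N^2+2)2^{-k}$ of uniform.

If $L$ is not sound, Lemma 3.2 shows that a run has all entries less than $L$ with probability at most $0.7$. The test then passes with probability at most $2^{-k}$, provided $C$ is large. There are at most $\log_2N$ tests, so the total error is at most $\varepsilon$.

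For the cost, suppose $L\ge k\lceil2\zeta\rceil$. Markov's inequality and Lemma 3.3 give
$$\pi(\max_ex_e\ge L)\le N^22^{-k}\le0.01.$$
By Lemma 3.1, Step 2 does not skip this $L$. Unless Step 1 has already returned a table, each run has all entries less than $L$ with probability at least $0.95$. The test therefore fails with probability $\exp(-\Omega(Ck))$.

The work at a given $L$ has expected cost $N(kL)^{O(1)}$. This includes Step 1, where $N<Q^{88}$. For large $C$, the expected costs beyond $L=k\lceil2\zeta\rceil$ form a convergent geometric series. The total is $N(k\zeta)^{O(1)}$. ∎

### 5.2 Exact sampling

*Proof of Theorem 2.6.* Consider pairs consisting of a multiset of blocks, with multiplicities $n_{e,k}$, and a nonnegative integer matrix $p$ that completes it to a table. Give such a pair the weight
$$\prod_e\frac1{p_e!}\prod_{e,k}\frac{k^{-n_{e,k}}}{n_{e,k}!}.$$
Since $\exp(\sum_{k\ge1}u^k/k)=1/(1-u)$, every table receives total weight one. Given the blocks, $p$ has the law (6). The blocks themselves have weight
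$$\frac{M!}{\prod_is_i!\prod_jt_j!}\prod_{e,k}\frac{k^{-n_{e,k}}}{n_{e,k}!}.\tag{15}$$

Define $\varphi$ as in Section 3.2, now with $M_0=N/2$. Writing $M!=\varphi(M)+(M!-\varphi(M))$ expresses (15) as a mixture of a *main part* and an *exceptional part*. The exceptional part is supported on $M<N/2$. Let $p_*$ be its probability.

*The correction.* Let $g=N-M$. We have $N!/M!\ge N^g\exp(-g)$. So the ratio of (15) to its value at the empty multiset is at most
$$\prod_{e,k}\frac1{n_{e,k}!}\Big(\frac{\exp(k)\,(r_ic_j/N)^k}k\Big)^{n_{e,k}}.$$
For $g>N/2$, multiply this by $\exp(3g-3N/2)\ge1$. Summing over all multisets gives
$$p_*\le\exp\Big(-\frac{3N}2+\sum_e\sum_{k\ge2}\frac{\exp(4k)\,(r_ic_j/N)^k}k\Big)\le\exp\Big(-\frac{3N}2+10^{-5}\exp(8)N\Big)\le4^{-N}.$$

We can compute $p_*$, and sample a table from the exceptional part, by dynamic programming over the cells in row order. A state records the remaining column sums, the remaining sum of the current row, and the total of $p$ so far. Since $\prod_j(c_j+1)\le2^N$, there are at most $2^N(N+1)^2$ states per cell. A cell with block contribution $y$ and Poisson contribution $p$ has weight $\frac1{p!}\sum_{l\le y}(-1)^l/l!$. The final weight is multiplied by $1-\varphi(M)/M!$.

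The correction computes $p_*$. With probability $4^Np_*$ it returns an exceptional table, and otherwise it continues to Step 2. Its cost is $2^NN^{O(1)}$, so its contribution to the expected cost is $O(1)$.

*The main part.* The target process has birth rate
$$\frac1k\,(s_i)_k(t_j)_k\,\frac{\varphi(M-k)}{\varphi(M)},$$
where $(\cdot)_k$ is a falling factorial, and each block dies at rate one. It is therefore reversible for the main part.

Take a jointly stationary version of the free and target processes. By induction over arrivals, every definite label in Step 3 is correct for this target process. If no uncertain block remains at time $0$, the algorithm has determined its state at that time. This is the usual argument for dominated coupling from the past [17], and it proves exactness once termination is known.

Let $u$ be the total size of the uncertain blocks present. Let $u_i$ and $u'_j$ be its parts in row $i$ and column $j$. The three kinds of factor in (4) lie in $[0,1]$ and have Lipschitz constants $1/r_i$, $1/c_j$ and $2/N$. So an arriving block $(e,k)$ becomes uncertain with probability at most
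$$k\Big(\frac{u_i}{r_i}+\frac{u'_j}{c_j}+\frac{2u}N\Big).$$

Put $q=\max_eq_e\le2\cdot10^{-5}$. Since $\sum_{k\ge2}kq_e^k\le3qq_e$, uncertain mass is created at rate at most
$$3q\sum_eq_e\Big(\frac{u_i}{r_i}+\frac{u'_j}{c_j}+\frac{2u}N\Big)=24qu\le\frac u2.$$
It disappears at rate $u$. At time $-T$ its mean is at most $N$. Hence an uncertain block remains at time $0$ with probability at most $N\exp(-T/2)$.

The free process is reversible, so it can be generated backwards from time $0$. Its arrivals are obtained by thinning proposals of rate $q_e2^{-k}$, whose total rate is $O(N)$. A block of size $k$ takes $O(k)$ operations. The work for a window of length $T$ therefore has second moment $O(N^2T^2)$. Cauchy–Schwarz, applied to each doubling, gives expected total cost $O(N\log N)$. ∎

## 6. Other Tables

For two broad families of weights, the bound on the entries in Theorem 2.2 follows from the margins alone.

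**Proposition 6.1.** *Assume (1) and $r_1+c_1\le N/4$, and put $\rho=r_1c_1/N$.*

1. *If $w_e(k+1)/w_e(k)\le B/(k+1)$ for all $e$ and $k$, then $\pi(x_e=a)\le(2B^4\rho)^a/a!$ for all $a\ge0$.*
2. *There is $\rho_0=\rho_0(B)>0$ with the following property. If $w_e(k+1)/w_e(k)\ge1/B$ for all $e$ and $k$, and $\rho\le\rho_0$, then*
$$\pi(\max_ex_e>R)\le N^22^{-R}+2N^32^{-N}.$$

*Proof.* Let $x_{ij}=a\ge1$, and choose a nonzero cell $(k,l)$ with $k\ne i$ and $l\ne j$. Form $x'$ by subtracting one at $(i,j)$ and $(k,l)$ and adding one at $(i,l)$ and $(k,j)$.

In part 1 we have
$$x_{ij}x_{kl}W(x)\le B^4x'_{il}x'_{kj}W(x').$$
Summing over $x$ and $(k,l)$ gives
$$a(N-r_i-c_j)\,\pi(x_e=a)\le B^4r_ic_j\,\pi(x_e=a-1).$$
The claim follows by induction on $a$.

For part 2, let $S(x)$ be the number of nonzero entries, and put $\alpha_e=r_ic_j/N$. The product $K=\prod_e\alpha_e^{x_e}$ is constant on $E_{r,c}$. Since the probabilities (6) sum to one,
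$$K\sum_xW(x)\ge KB^{-N}\frac{N!}{\prod_ir_i!\prod_jc_j!}\ge B^{-N}\exp(-N).$$
With $u=1/(2B\rho)$, dropping the margin constraints gives
$$K\sum_xW(x)u^{N-S(x)}\le\prod_e(1+2B\alpha_e)\le\exp(2BN).$$
Thus $\pi(S<N/2)\le2^{-N}$ if $\rho_0$ is small enough.

When $S(x)\ge N/2$, there are at least $N/4$ choices of $(k,l)$, and each has $W(x)\le B^4W(x')$. Each $x'$ arises at most $r_ic_j$ times. Taking $4B^4\rho_0\le1/2$, we obtain
$$\pi(x_e=a)\le\tfrac12\pi(x_e=a-1)+2^{-N}.$$
Iterate this inequality, and sum over the cells and over $R<a\le N$. ∎

For example, fix $\Lambda$, $B$ and $\eta>0$, and suppose all margins are at most $N^{1-\eta}$. For large $N$, Theorem 2.2 gives any fixed inverse-polynomial error in time $N\log^{O(1)}N$ in both of the following cases.

- The weights are Poisson weights times arbitrary functions bounded above and below, and $r_1c_1/N$ is polylogarithmic. This includes zero-inflated Poisson laws with cell-dependent parameters.
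- The weights are geometric or negative binomial weights times such functions, and $r_1c_1\le\rho_0N$. This includes a constant penalty for odd values on an arbitrary set of cells.

The sampler also estimates the weighted number of tables.

**Corollary 6.2.** *Under the hypotheses of Theorem 2.2, there is a randomized algorithm whose output $\widehat Z$ satisfies*
$$(1-\varepsilon)\big(1-\delta-\exp(-\sqrt N)\big)\le\frac{\widehat Z}{\sum_xW(x)}\le1+\varepsilon$$
*with probability at least $2/3$. Its expected cost is $N^2\varepsilon^{-2}Q^{O(\Lambda)}\log^{O(1)}(N/\varepsilon)$.*

*Proof.* Put $Z(\sigma)=\sum_y\sigma^{|y|}F(y)\prod_ed_e(y_e)$. By Lemma 3.2 it suffices to estimate $Z(1)$.

The value $Z(0)=F(0)$ is explicit. Since $\mu(y+e)\le N\mu(y)$, we have $1\le Z(\sigma_0)/Z(0)\le1+\varepsilon/4$ for $\sigma_0=\varepsilon/(10N^3)$. By (14), $\log(Z(1)/Z(\sigma_0))\le4N\log N$.

Kolmogorov [18] estimates a ratio of Gibbs partition functions within relative error $\varepsilon$ using $O(\varepsilon^{-2}q\log N)$ samples on average. Here the energy takes values in $\{0,\dots,N\}$, and $q\ge1$ bounds the logarithm of the ratio. Samples of inverse-polynomial accuracy suffice. Apply this with energy $|y|$ and error $\varepsilon/4$, drawing the samples from $\mu_\sigma$ by Proposition 4.8. ∎

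Hard parity restrictions violate (1), so this corollary does not decide the counting conjecture of [14].
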